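\documentclass[aps,prl,onecolumn,notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Fidelity susceptibility in Gaussian orthogonal and unitary ensembles
from a single recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sierant, Maksymov, Ku\'s and Zakrzewski found the distribution of the fidelity
susceptibility at the center of the spectrum when the Hamiltonian and its
perturbation are independent matrices from the same Gaussian orthogonal or
unitary ensemble. We give a short proof of their formulas for every size
$N\geq2$, and of both large $N$ limits. The coefficients of the distributions,
obtained earlier from determinant moments and from a correlation function of
four characteristic polynomials, obey a closed recursion in the matrix size.
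An induction of a few lines solves it. The only result of random matrix theory
that we use is the joint density of eigenvalues.
\end{abstract}

\maketitle

Gaussian random ensembles are the standard against which the spectra of chaotic
quantum systems are compared \cite{Mehta,Haake}. They also model the response
of such systems to a parameter $\lambda$. For energy levels the response is
described by velocities and curvatures; the curvature distribution was
conjectured in \cite{ZD} and derived in \cite{vonOppen,FS95}. For an eigenstate
it is described by the fidelity susceptibility $\chi$, defined by
$|\langle\psi(0)|\psi(\lambda)\rangle|=1-\frac12\chi\lambda^2+O(\lambda^3)$.

Sierant, Maksymov, Ku\'s and Zakrzewski \cite{SMKZ} obtained the distribution
of $\chi$ at zero energy for the Gaussian orthogonal (GOE) and unitary (GUE)
ensembles of any size. With a Fourier transform and the method of Fyodorov and
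Sommers \cite{FS95} they reduced the problem to three size-dependent
coefficients, and each coefficient then required its own input. The first came
from the second moment of the GOE determinant \cite{Delannay}. The second came
from the Strahov--Fyodorov formula \cite{Strahov} for a product of four
characteristic polynomials, through confluent limits and derivatives of a
determinant of Hermite kernels. The third needed in addition the fourth moment
of the GUE determinant \cite{MehtaNormand}.

The other treatments known to us concern large matrices. The limiting GOE law
had appeared in the theory of weakly open systems \cite{Poli}, and the
underlying ratios of determinants were studied in \cite{FyodorovSavin,Nock}.
The limiting GUE law is contained in the supersymmetric calculation of the
quantum geometric tensor in \cite{Penner}. Recently Telles de Miranda and
Micklitz \cite{Miranda} carried the approach of \cite{SMKZ} to other bulk
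energies and to the spectral edge, evaluating the coefficients from
saddle-point asymptotics of products of characteristic polynomials.

In this letter we show that the coefficients need no outside input, because
those at one matrix size determine those at the next. We prove in this way the
complete result of \cite{SMKZ}: the zero-energy distributions for all $N\geq2$,
Eqs.~\eqref{PO} and \eqref{IO} for GOE and Eqs.~\eqref{PU} and \eqref{IU} for
GUE, together with their limits \eqref{limO} and \eqref{limU}. Our first step,
Eq.~\eqref{master}, is the reduction of \cite{FS95,SMKZ}, with the Fourier
transform replaced by a linear substitution (a related substitution occurs in
\cite{Kohler}). The second step, the recursion \eqref{rec}, replaces all three
inputs listed above. The rotation behind it is one step of Trotter's reduction
to tridiagonal form \cite{Trotter,DE}, which Tao and Vu \cite{TaoVu} applied to
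the logarithm of the determinant. Our contribution is the observation that this
step closes on exactly the moments that enter the distribution of $\chi$.

Let $H=H_0+\lambda H_1$, where $H_0$ and $H_1$ are independent $N\times N$
matrices, $N\geq2$, both real symmetric (GOE, $\beta=1$) or both complex
Hermitian (GUE, $\beta=2$), with density proportional to
$\exp(-\beta\Tr H_i^2/4J^2)$. In the eigenbasis of $H_0$, with eigenvalues
$E_n$, the susceptibility of the $n$-th state and its distribution at energy
$E$ are
\begin{equation}
\chi_n=\sum_{m\neq n}\frac{|H_{1,mn}|^2}{(E_n-E_m)^2},\qquad
P(\chi,E)=\frac{\langle\sum_n\delta(\chi-\chi_n)\,\delta(E-E_n)\rangle}
{\langle\sum_n\delta(E-E_n)\rangle}.
\label{def}
\end{equation}
We compute $P_N(\chi)=P(\chi,0)$ for $\chi>0$. A common rescaling of $H_0$ and
$H_1$ does not change $\chi_n$, so we put $J=1$. The unordered eigenvalues then
have the joint density \cite{Mehta}
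\begin{equation}
\text{const}\times\prod_{i<j}|E_i-E_j|^\beta\prod_i e^{-\beta E_i^2/4}.
\label{jpd}
\end{equation}

Write $M_k$ for a $k\times k$ matrix with density proportional to
$\exp(-\beta\Tr M_k^2/4)$. Call a real ($\beta=1$) or complex ($\beta=2$)
random vector $w$ \emph{standard} if its density is proportional to
$e^{-\beta|w|^2/2}$. Both laws are invariant under rotations, by which we mean
orthogonal or unitary changes of basis. Separate the first row and column,
\begin{equation}
M_{k+1}=\begin{pmatrix}a&w_k^\dagger\\ w_k&M_k\end{pmatrix},\qquad
y_k=w_k^\dagger M_k^{-1}w_k .
\label{block}
\end{equation}
Here $a$, $w_k$ and $M_k$ are independent, $w_k$ is standard, and $a$ is real
with density proportional to $e^{-\beta a^2/4}$. We set $\det M_0=1$ and
$y_0=0$. The block determinant formula and Cramer's rule give, almost surely,
\begin{equation}
\det M_{k+1}=(a-y_k)\det M_k,\qquad (M_{k+1}^{-1})_{11}=\frac1{a-y_k}.
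\label{schur}
\end{equation}
We shall use the weighted average and the moments
\begin{equation}
\langle F\rangle_k=
\frac{\langle(\det M_k)^{2\beta}F\rangle}{\langle(\det M_k)^{2\beta}\rangle},
\qquad
\I_k^{(K)}=\langle y_k^K\rangle_k,\quad 1\leq K\leq2\beta .
\label{weighted}
\end{equation}
These moments are finite, since $y_k\det M_k$ is a polynomial in Gaussian
variables. The weight does not involve $a$, which therefore keeps its Gaussian
law and remains independent of $y_k$. As in \cite{SMKZ}, we write $\I^{O,K}_k$
or $\I^{U,K}_k$ once the ensemble is fixed.

We first express $P_N$ through these moments. Setting one eigenvalue in
\eqref{jpd} to zero leaves the eigenvalue density of $M=M_{N-1}$ multiplied by
$|\det M|^\beta$. By rotation invariance, the elements $H_{1,mn}$ with
$m\neq n$ form a standard vector $v$ independent of $H_0$, and $v$ remains
standard in any basis. Hence $P_N$ is the density of $|z|^2$, where $z=M^{-1}v$
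and the law of $M$ is weighted by $|\det M|^\beta$. The substitution $v=Mz$ has
real Jacobian $|\det M|^\beta$, so the density of $z$ is proportional to
\begin{equation}
\big\langle(\det M)^{2\beta}\,e^{-\beta|Mz|^2/2}\big\rangle .
\label{z}
\end{equation}
This depends only on $|z|$. We evaluate it at $z=\sqrt\chi\,e_1$, where $e_1$
is the first basis vector. Polar coordinates in $\beta(N-1)$ real dimensions,
together with \eqref{block} and \eqref{schur}, give
\begin{equation}
P_N(\chi)\propto\chi^{\beta(N-1)/2-1}
\Big\langle(a-y_{N-2})^{2\beta}\,
e^{-\beta\chi(a^2+|w_{N-2}|^2)/2}\Big\rangle_{N-2}.
\label{tilt}
\end{equation}
The exponential divides the variance of $a$ by $1+2\chi$ and that of $w_{N-2}$
by $1+\chi$. Rescaling these variables back, we obtain
\begin{equation}
P_N(\chi)\propto
\frac{\chi^{\beta(N-1)/2-1}}{(1+\chi)^{\beta(N-2)/2}\sqrt{1+2\chi}}
\left\langle\left(\frac{a}{\sqrt{1+2\chi}}-\frac{y_{N-2}}{1+\chi}
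\right)^{2\beta}\right\rangle_{N-2}.
\label{master}
\end{equation}

Now we find the moments. In $y_{k+1}=w_{k+1}^\dagger M_{k+1}^{-1}w_{k+1}$ the
vector is independent of the matrix. Fix the vector and rotate it to
$|w_{k+1}|e_1$. This changes neither the law of $M_{k+1}$ nor its determinant.
By \eqref{schur} we therefore have the equality in distribution
\begin{equation}
\big(\det M_{k+1},\;y_{k+1}\big)\overset{d}{=}
\left((a-y_k)\det M_k,\;\frac{|w_{k+1}|^2}{a-y_k}\right),
\label{law}
\end{equation}
with $w_{k+1}$ independent of $a$, $w_k$ and $M_k$. In the product
$(\det M_{k+1})^{2\beta}y_{k+1}^K$ the weight cancels the denominator, and so
\begin{equation}
\boxed{\;\I^{(K)}_{k+1}=\big\langle|w_{k+1}|^{2K}\big\rangle\,
\frac{\langle(a-y_k)^{2\beta-K}\rangle_k}{\langle(a-y_k)^{2\beta}\rangle_k},
\qquad \I_0^{(K)}=0,\qquad 1\leq K\leq2\beta.\;}
\label{rec}
\end{equation}
Only the powers $0,\dots,2\beta$ of $y_k$ occur on the right, so the recursion
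is closed. The prefactor is a moment of a chi-square variable, as
$\beta|w_{k+1}|^2$ has $\beta(k+1)$ degrees of freedom:
\begin{equation}
\big\langle|w_{k+1}|^{2K}\big\rangle=\prod_{j=0}^{K-1}(k+1+2j/\beta).
\end{equation}
Odd moments of $a$ vanish, so only even $K$ are needed below.

For GOE we have $\langle a^2\rangle=2$, and \eqref{master} reads
\begin{equation}
P^O_N(\chi)=\frac{C_N^O}{\sqrt{\chi(1+2\chi)}}
\left(\frac{\chi}{1+\chi}\right)^{\frac{N-2}{2}}
\left[\frac1{1+2\chi}+\frac{\I^{O,2}_{N-2}}{2(1+\chi)^2}\right],
\label{PO}
\end{equation}
with $C_N^O$ fixed by normalization. The recursion \eqref{rec} becomes
\begin{equation}
\I^{O,2}_{k+1}=\frac{(k+1)(k+3)}{2+\I^{O,2}_k},
\label{recO}
\end{equation}
and its solution is
\begin{equation}
\I^{O,2}_k=
\begin{cases}
\dfrac{k(k+2)}{k+3/2},&k\text{ even},\\[2mm]
k+1/2,&k\text{ odd}.
\end{cases}
\label{IO}
\end{equation}
Indeed, \eqref{IO} holds for $k=0$. If it holds for $k$, the denominator in
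\eqref{recO} equals $(k+1)(k+3)/(k+3/2)$ for even $k$ and $k+5/2$ for odd $k$,
which gives \eqref{IO} for $k+1$.

To pass to large matrices, put $\chi=Nx$. Then $\I^{O,2}_{N-2}/N\to1$ and
$(\chi/(1+\chi))^{(N-2)/2}\to e^{-1/(2x)}$, so the density of $x$ tends to
\begin{equation}
P^O(x)=\frac1{6x^2}\left(1+\frac1x\right)e^{-1/(2x)}.
\label{limO}
\end{equation}
The routine check that the normalization passes to the limit is written out in
the supplementary material below, for both ensembles at once.

For GUE we have $\langle a^2\rangle=1$ and $\langle a^4\rangle=3$, and
\eqref{master} reads
\begin{equation}
P^U_N(\chi)=\frac{C_N^U}{\sqrt{1+2\chi}}\left(\frac{\chi}{1+\chi}\right)^{N-2}
\left[\frac{3}{4(1+2\chi)^2}
+\frac{3\,\I^{U,2}_{N-2}}{2(1+2\chi)(1+\chi)^2}
+\frac{\I^{U,4}_{N-2}}{4(1+\chi)^4}\right],
\label{PU}
\end{equation}
with $C_N^U$ fixed by normalization. The recursion \eqref{rec} becomes
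\begin{equation}
\I^{U,2}_{k+1}=\frac{(k+1)(k+2)\,(1+\I^{U,2}_k)}{3+6\I^{U,2}_k+\I^{U,4}_k},
\qquad
\I^{U,4}_{k+1}=\frac{(k+1)(k+2)(k+3)(k+4)}{3+6\I^{U,2}_k+\I^{U,4}_k},
\label{recU}
\end{equation}
and its solution is
\begin{equation}
\I^{U,2}_k=\frac{q_k}3,\qquad \I^{U,4}_k=q_k(q_k+2),\qquad
q_k=\begin{cases}k,&k\text{ even},\\ k+1,&k\text{ odd}.\end{cases}
\label{IU}
\end{equation}
Again this holds for $k=0$. If it holds for $k$, the denominator in
\eqref{recU} equals $(q_k+1)(q_k+3)$, the product of the two odd numbers among
$k+1,\dots,k+4$. Cancelling them leaves the two even ones, so
$\I^{U,4}_{k+1}=q_{k+1}(q_{k+1}+2)$. Likewise $(k+1)(k+2)=(q_k+1)q_{k+1}$ and
$1+\I^{U,2}_k=(q_k+3)/3$, so $\I^{U,2}_{k+1}=q_{k+1}/3$. This proves
\eqref{IU}. Since $\I^{U,2}_{N-2}/N\to1/3$ and $\I^{U,4}_{N-2}/N^2\to1$, the
density of $x=\chi/N$ tends to
\begin{equation}
P^U(x)=\frac{1}{3\sqrt\pi\,x^{5/2}}
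\left(\frac34+\frac1x+\frac1{x^2}\right)e^{-1/x}.
\label{limU}
\end{equation}

The determinant moments on which the earlier derivation relied are now
by-products. As was noticed in \cite{SMKZ}, the quantity
$\langle(a-y_k)^{2\beta}\rangle_k$ is the ratio
$\langle(\det M_{k+1})^{2\beta}\rangle/\langle(\det M_k)^{2\beta}\rangle$.
There the ratio was taken from the literature. Here it is the denominator of
\eqref{rec}, which the induction has evaluated. The induction also shows where
the dependence on the parity of $N$ comes from.

In summary, the zero-energy fidelity susceptibility distributions of GOE and
GUE follow, for every $N\geq2$, from one change of variables and one recursion,
both common to the two ensembles. Neither step is tied to the center of the
spectrum. The supplementary material records their form at an arbitrary energy,
where the recursion still determines all coefficients, although we do not solve
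it there in closed form.

\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004),
Chap.~3.
\bibitem{Haake} F. Haake, \emph{Quantum Signatures of Chaos} (Springer, Berlin,
2010).
\bibitem{ZD} J. Zakrzewski and D. Delande, Phys. Rev. E \textbf{47}, 1650
(1993).
\bibitem{vonOppen} F. von Oppen, Phys. Rev. Lett. \textbf{73}, 798 (1994);
Phys. Rev. E \textbf{51}, 2647 (1995).
\bibitem{FS95} Y. V. Fyodorov and H.-J. Sommers, Z. Phys. B \textbf{99}, 123
(1995).
\bibitem{SMKZ} P. Sierant, A. Maksymov, M. Ku\'s, and J. Zakrzewski, Phys. Rev.
E \textbf{99}, 050102 (2019), arXiv:1812.04853.
\bibitem{Delannay} R. Delannay and G. Le Ca\"er, Phys. Rev. E \textbf{62}, 1526
(2000).
\bibitem{Strahov} E. Strahov and Y. V. Fyodorov, Commun. Math. Phys.
\textbf{241}, 343 (2003).
\bibitem{MehtaNormand} M. L. Mehta and J.-M. Normand, J. Phys. A \textbf{31},
5377 (1998); G. M. Cicuta and M. L. Mehta, J. Phys. A \textbf{33}, 8029 (2000).
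\bibitem{Poli} C. Poli, D. V. Savin, O. Legrand, and F. Mortessagne, Phys. Rev.
E \textbf{80}, 046203 (2009).
\bibitem{FyodorovSavin} Y. V. Fyodorov and D. V. Savin, Phys. Rev. Lett.
\textbf{108}, 184101 (2012).
\bibitem{Nock} Y. V. Fyodorov and A. Nock, J. Stat. Phys. \textbf{159}, 731
(2015).
\bibitem{Penner} A.-G. Penner, F. von Oppen, G. Zar\'and, and M. R. Zirnbauer,
Phys. Rev. Lett. \textbf{126}, 200604 (2021).
\bibitem{Miranda} J. Telles de Miranda and T. Micklitz, \emph{Spectral edge
rigidity of quantum chaotic states}, arXiv:2608.16847 (2026).
\bibitem{Kohler} H. Kohler, T. Guhr, and S. \AA berg, \emph{Exact coupling
coefficient distribution in the doorway mechanism}, arXiv:1001.1420 (2010),
Sec.~4.1.
\bibitem{Trotter} H. F. Trotter, Adv. Math. \textbf{54}, 67 (1984).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830
(2002).
\bibitem{TaoVu} T. Tao and V. Vu, Adv. Math. \textbf{231}, 74 (2012),
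arXiv:1111.6300.
\end{thebibliography}

\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary material}

\subsection*{Normalization of formulas \eqref{limO} and \eqref{limU}}

Let $f_N(x)$ be the right-hand side of \eqref{master} at $\chi=Nx$, multiplied
by $N^{(\beta+3)/2}$. By \eqref{IO} and \eqref{IU}, $f_N$ converges pointwise
to a positive multiple of \eqref{limO} or \eqref{limU}. The same formulas give
$\I^{(2j)}_{N-2}=O(N^j)$, so that, with $C$ independent of $N$ and $x$,
\begin{equation}
f_N(x)\leq C\,x^{-(\beta+3)/2}\left(1+\frac1x\right)^{\beta}
\left(1+\frac1{Nx}\right)^{-\beta(N-2)/2}.
\end{equation}
Let $N\geq20$. Then $\beta(N-2)/2\geq N/4$, and since $(1+1/(Nx))^N$ increases
with $N$, the last factor is at most $(1+1/(20x))^{-5}$. The resulting majorant
is bounded near zero and is $O(x^{-2})$ at infinity. By dominated convergence
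the normalized densities $NP_N(Nx)$ converge pointwise and in $L^1$. The
constants in \eqref{limO} and \eqref{limU} follow on putting $t=1/x$:
\begin{equation}
\int_0^\infty(1+t)\,e^{-t/2}dt=6,\qquad
\int_0^\infty\sqrt t\left(\tfrac34+t+t^2\right)e^{-t}dt
=\left(\tfrac38+\tfrac34+\tfrac{15}8\right)\sqrt\pi=3\sqrt\pi .
\end{equation}

\subsection*{The recursion at arbitrary energy}

This subsection is not used in the proof above. For real $E$, replace $M_k$ by
$M_k-E$ in the definition of $y_k$ and in the weight \eqref{weighted}. The
shifted matrix is still rotation invariant, so \eqref{schur}, \eqref{law} and
\eqref{rec} hold with $a-E$ in place of $a$. Fixing an eigenvalue at $E$ in
\eqref{jpd} produces the weight $|\det(M-E)|^\beta$, so \eqref{tilt} holds for
$P(\chi,E)$ with the same replacement. Completing the square in $a$ gives
\begin{equation}
P(\chi,E)\propto
\frac{\chi^{\beta(N-1)/2-1}\,e^{-\beta E^2\chi/(2+4\chi)}}
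{(1+\chi)^{\beta(N-2)/2}\sqrt{1+2\chi}}
\left\langle\left(\frac{a}{\sqrt{1+2\chi}}-\frac{E}{1+2\chi}
-\frac{y_{N-2}}{1+\chi}\right)^{2\beta}\right\rangle_{N-2}.
\end{equation}
A representation of this form was derived in \cite{Miranda}. Odd moments of
$y_{N-2}$ now contribute as well, and all $2\beta$ of its moments are obtained
exactly from $N-2$ steps of \eqref{rec}.

\end{document}
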